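\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\lang}{\mathsf L}
\newcommand{\Live}{\mathsf{Live}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\eu}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{From Limit-Deterministic B\"uchi Automata to Deterministic Parity
Automata with $2^{O(n+r^{1+\eps})}$ States for Rabin Index $r$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Limit-deterministic B\"uchi automata (LDBA) serve as an intermediate step on
the way from a specification to a deterministic parity automaton (DPA). The
known translations of an $n$-state LDBA have $2^{\Theta(n\log n)}$ states in
the worst case, and no better bound in $n$ alone is possible. We show that the
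factorial is caused by the Rabin index $r$ of the language. We give a
translation that does not need to know $r$, uses $O(r)$ colors, and produces
$2^{O(n+r^{1+\eps})}$ states for every fixed $\eps>0$. In particular,
$2^{O(n)}$ states suffice whenever $r\le n^{1-\eps}$, which is false for
general B\"uchi automata already at $r=1$. For $4\le r<n$ and unrestricted
alphabets, we prove that $2^{\Omega(n+r\log r)}$ states are necessary, and that
our translation attains this exponent up to a factor $O(\log\log r)$.
\end{abstract}

\section{Introduction}

A limit-deterministic B\"uchi automaton (LDBA) must enter a deterministic
component before it can accept. These automata come from probabilistic
verification~\cite{CY95} and recognize all $\omega$-regular languages. Esparza,
K\v{r}et\'insk\'y, Raskin and Sickert~\cite{EKRS17,EKRS22} brought them to
reactive synthesis by translating them into deterministic parity automata
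(DPA). Their DPA sorts the runs in the deterministic component by age. For an
LDBA with $n$ states it has $2^{O(n\log n)}$ states and $O(n)$ colors, and they
derive a matching lower bound from L\"oding's~\cite{Lod99}.

Later work has kept this ordering. Hausmann, Schr\"oder and
Deifel~\cite{HSD18} obtain $O(n!)$ states. Li \emph{et al.}~\cite{LTFVZ22}
order each deterministic strongly connected component separately and produce
Emerson--Lei or Rabin automata; the cost is factorial in the size of the
components. Lidell and Piterman~\cite{LP26} apply the translation
of~\cite{EKRS17} to LTL with past. Two neighboring problems are known to be
cheaper. LDBAs can be complemented with $2^{O(n)}$ states~\cite{BHSST16}, and
Boker and Kupferman~\cite{BK12} determinize any B\"uchi automaton with
$2^{O(n)}$ states provided that its language is co-B\"uchi recognizable. Their
result does not extend even to languages of deterministic B\"uchi automata
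(Remark~\ref{rem:michel}).

In this paper we show that for LDBAs the factorial depends only on the
\emph{Rabin index}, the least number of pairs of a deterministic Rabin
automaton for the language. This is a property of the language, and it can be
constant for arbitrarily large automata with a single deterministic component.

\begin{theorem}\label{thm:main}
From an LDBA $\A$ with $n$ states over an alphabet $\Sigma$ one can construct
an equivalent DPA $\B$, in time polynomial in $|\Sigma|$, $2^n$ and the size of
$\B$, with the following property. For every $r\ge4$, if $\lang(\A)$ has Rabin
index at most $r$, then $\B$ has $O(r)$ colors, and its number of states obeys
all of the following bounds:
\begin{enumerate}
\item[(a)] $2^{O(n+r^{1+\eps})}$ for every $\eps>0$, with a constant that
depends only on $\eps$;
\item[(b)] $2^{O((n+r\log r)\log\log r)}$;
\item[(c)] $2^{O(n\log r)}$.
\end{enumerate}
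\end{theorem}

The Rabin index of an LDBA is at most $n$, so (c) contains the bound
of~\cite{EKRS17}. By (a), the bound drops to $2^{O(n)}$ whenever
$r\le n^{1-\eps}$. We know of no earlier $2^{o(n\log n)}$ bound even for LDBAs
whose language has a deterministic B\"uchi automaton.

We also prove a lower bound of $2^{n-r}\,r!$ states for $2\le r<n$, over an
alphabet that grows with $n$. It holds even if the target is a deterministic
Muller automaton. The exponent in Theorem~\ref{thm:main} is therefore optimal
up to a constant factor for $r\le n^{1-\eps}$ and for $r=\Theta(n)$, and up to
a factor $O(\log\log r)$ in between.

Our DPA replaces the ordering of runs by a stack of breakpoint
sets~\cite{MH84}, and reads its colors off stack positions as
in~\cite{Pit07,EKRS17}. It tracks only those runs that lie on an accepting
cycle of an augmented subset construction, an idea from~\cite{BK12} that we
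apply at every level of the stack. The new ingredients are a rule that decides
when a level may be discarded, and a count of the stacks that this rule leaves.
The count uses nested loops in the manner of Wagner~\cite{Wag79}, a random
separation argument of the kind used for Bollob\'as's set-pair
inequality~\cite{Bol65}, and the Sauer--Shelah lemma~\cite{Sau72,She72}.

\paragraph{{\bf Structure of the paper}}
Section~2 fixes notation. Section~3 presents the translation, bound (c) and the
lower bound. Section~4 derives bounds (a) and (b), and Section~5 concludes. The
three longer proofs are in the appendices.

\section{Preliminaries}

\paragraph{{\bf B\"uchi automata}}
A B\"uchi automaton $\A=(Q,q_0,\Sigma,\delta,\alpha)$ has transitions
$\delta\subseteq Q\times\Sigma\times Q$ and accepting transitions
$\alpha\subseteq\delta$. Its language $\lang(\A)$ consists of the infinite
words with a run from $q_0$ that takes infinitely many accepting transitions.
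It is an \emph{LDBA} if there is a set $Q_d\subseteq Q$ such that all accepting
transitions start in $Q_d$, and every state of $Q_d$ has exactly one successor
on each letter, again in $Q_d$. Missing transitions can be sent to a rejecting
sink, at the price of one state. Throughout, $n=|Q|$ and $k=|Q_d|$.

For $X\subseteq Q$ and a finite word $u$, let $X\cdot u$ be the set of states
reachable from $X$ on $u$. The set $X$ is \emph{reachable} if
$X=\{q_0\}\cdot u$ for some $u$, and $\lang_X$ is the set of words with an
accepting run from a state of $X$. For $q\in Q_d$ we write $q\cdot u$ for the
unique state reached. We say that $u$ \emph{fixes} $q$ if $q\cdot u=q$, and
that $u$ \emph{marks} $q$ if the run from $q$ on $u$ takes an accepting
transition.

\paragraph{{\bf Parity, Rabin and Muller automata}}
These automata are deterministic and complete, with acceptance on transitions.
A DPA gives each transition a positive integer, its \emph{color}, and accepts
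if the least color seen infinitely often is even. A Rabin automaton has pairs
$(E_j,F_j)$ of sets of transitions, and accepts if for some $j$ the run meets
$E_j$ finitely often and $F_j$ infinitely often. In a Muller automaton,
acceptance is an arbitrary function of the set of transitions taken infinitely
often. A DPA with colors in $\{1,\dots,2r+1\}$ is a Rabin automaton with $r$
pairs. The DPA of~\cite{EKRS17} has colors in $\{1,\dots,2k+1\}$, so the Rabin
index of an LDBA is at most $k$.

For a deterministic automaton $\D$ equivalent to $\A$ and a reachable $X$, let
$D_X$ be the set of states that $\D$ reaches on words $u$ with
$\{q_0\}\cdot u=X$. From each of them, $\D$ accepts exactly $\lang_X$.

\section{From LDBA to DPA}

\subsection{Loops and layers}

Fix a reachable set $X$ and let $T=X\cap Q_d$. All notions of this subsection
depend on $X$, which we add as a subscript when necessary.

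\paragraph{{\bf Loops}}
A \emph{loop} is a finite word $u$, possibly empty, with $X\cdot u=X$. It maps
$T$ into $T$. For $P\subseteq T$, let $M(P)$ be the monoid of loops that fix
every state of $P$ and mark none of them. Define
\begin{align*}
\Live(P)&=\{q\in T\mid\text{some }u\in M(P)\text{ fixes and marks }q\},\\
\Safe(P)&=\{q\in T\mid\text{no }u\in M(P)\text{ marks }q\},\\
\rk(P)&=\min\{\,|T\cdot u| \;:\; u\in M(P)\,\}.
\end{align*}
A word $e\in M(P)$ is \emph{$P$-minimal} if $|T\cdot e|=\rk(P)$. The following
facts are immediate, and we use them freely.
\begin{itemize}
\item $\Safe(P)$ contains $P$, is disjoint from $\Live(P)$, and is mapped into
itself by every word of $M(P)$.
\item If $P\subseteq P'$, then $M(P')\subseteq M(P)$,
$\Live(P')\subseteq\Live(P)$, $\Safe(P)\subseteq\Safe(P')$ and
$\rk(P)\le\rk(P')$.
\item If $e$ is $P$-minimal and $u,v\in M(P)$, then $u$ is injective on
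$T\cdot e$, the word $ue$ permutes $T\cdot e$, and $uev$ is $P$-minimal.
\end{itemize}

\paragraph{{\bf Negative sets}}
We call $P$ \emph{negative} if $(T\cdot u)\cap\Live(P)=\emptyset$ for some
$u\in M(P)$, and \emph{positive} otherwise. Intuitively, $P$ is negative if one
can spoil all current runs without disturbing those in $P$.

\begin{lemma}\label{lem:safe}
If $P$ is negative and $e$ is $P$-minimal, then $T\cdot e\subseteq\Safe(P)$.
\end{lemma}
\begin{proof}
Let $u$ witness that $P$ is negative, and suppose that $v\in M(P)$ marks
$q\in T\cdot e$. Since $vue$ permutes $T\cdot e$, some power $(vue)^N$ with
$N\ge1$ fixes $q$. Then $e(vue)^{N-1}vu$ fixes and marks $q\cdot vu$. So
$q\cdot vu\in(T\cdot u)\cap\Live(P)$, a contradiction. \qed
\end{proof}

Write $J\preceq I$ if $J\subseteq I$ and $I\setminus J\subseteq\Live(J)$. This
is a partial order, because $\Live$ reverses inclusions.

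\paragraph{{\bf Layers}}
A \emph{layer over $P$} is a pair $(O,P')$ of subsets of $T$ such that
\begin{itemize}
\item[(L1)] $\emptyset\ne O\subseteq\Live(P)\setminus\Live(P')$, and
\item[(L2)] $P\subseteq J\preceq P'\subseteq P\cup O$ for some negative set $J$.
\end{itemize}
It follows that $P\preceq J$ and $P\ne P'$. We call $O$ the \emph{register} of
the layer. A set $O$ is \emph{viable over $P$} if
$\emptyset\ne O\subseteq\Live(P)$ and some negative $J$ satisfies
$P\subseteq J\subseteq P\cup O$.

\begin{lemma}\label{lem:viable}
Every set that is viable over $P$ is the register of a layer over $P$. If
$\Live(P)$ is nonempty, then it is viable over $P$.
\end{lemma}
\begin{proof}
Start with $P'=J$, and add to $P'$ one state of $O\cap\Live(P')$ as long as
there is one. Every added state is new and belongs to $\Live(J)$, so the
process ends in a layer. For the second claim take $J=P\cup\Live(P)$. Then
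$\Live(J)=\emptyset$, so $J$ is negative. \qed
\end{proof}

\subsection{Construction of the DPA}

For each $X$, $P$ and viable $O$, fix one layer with register $O$. The DPA $\B$
is the reachable part of the following automaton.

\paragraph{{\bf States and initial state}}
A state consists of a reachable set $X$ and a \emph{stack}
$(O_1,P_1),\dots,(O_\ell,P_\ell)$ with $\ell\ge0$. Here $P_0=\emptyset$, and
$(O_i,P_i)$ is a layer over $P_{i-1}$ at $X$. The sets $P_i$ grow strictly, so
$\ell\le k$. Initially $X=\{q_0\}$ and the stack is empty.

\paragraph{{\bf Transition function}}
On a letter $\sigma$, the set $X$ becomes $X'=X\cdot\sigma$. Put
\[
P_i'=P_i\cdot\sigma,\qquad
O_i'=(O_i\cdot\sigma)\cap\Live_{X'}(P'_{i-1}),\qquad O'_{\ell+1}=\emptyset .
\]
Level $i\le\ell$ \emph{survives} if $\sigma$ marks no state of $P_i$ and
$(O_i',P_i')$ is a layer over $P'_{i-1}$ at $X'$. The \emph{active} level is
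the least one that does not survive, or $\ell+1$ if all survive. Let it be $i$.
The new stack begins with $(O_1',P_1'),\dots,(O'_{i-1},P'_{i-1})$ and ends as
follows.
\begin{itemize}
\item \emph{Repair.} If $O_i'$ is viable over $P'_{i-1}$, append the layer with
register $O_i'$.
\item \emph{Restart.} Otherwise append the layer with register
$\Live_{X'}(P'_{i-1})$, or nothing if this set is empty.
\end{itemize}

\paragraph{{\bf Coloring}}
The color is $2i-1$ if the transition is a restart and $P'_{i-1}$ is negative
at $X'$. In all other cases it is $2i$.

\medskip
Level $i$ works under the assumption that the runs in $P_{i-1}$ never accept
again. Over a negative set it is a breakpoint construction, and restarts only
when its register is exhausted. Over a positive set it also restarts when no
negative set can be formed any more, and this counts as a \emph{good} event.
The reason is that, on a rejected word, the runs that stay live forever
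complete $P_{i-1}$ to a negative set. These early restarts keep the stack low.

\begin{example}
Let $Q_d$ consist of a rejecting sink and $k-1$ further states, and let all
transitions among the latter be accepting. If the letters can fill and permute
these states arbitrarily, then the construction of~\cite{EKRS17} reaches all
$(k-1)!$ orderings of them. In our construction, only the empty word fixes one
of these states without marking it. Hence $\Live(P_1)=\emptyset$, and no stack
has more than one layer.
\end{example}

The next theorem makes no assumption on the Rabin index. It is proved in
Appendix~\ref{app:correct}.

\begin{theorem}\label{thm:correct}
$\lang(\B)=\lang(\A)$.
\end{theorem}

The construction is effective. In the definitions of $\Live(P)$ and of negative
sets it suffices to require $P\cdot u=P$ instead of fixing $P$ pointwise, since
$u$ can be replaced by a power. Both definitions then become reachability
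questions in graphs with $2^{O(n)}$ vertices. So each transition of $\B$ can be
computed in time $|\Sigma|\cdot2^{O(n)}$.

\subsection{Complexity Analysis}\label{sec:complexity}

\subsubsection{Upper bound}

Let $\D$ be a Rabin automaton for $\lang(\A)$ with at most $r$ pairs
$(E_j,F_j)$ and with $\kappa$ states. It is used only in the analysis. Fix a
reachable $X$. For a loop $z$ and a set $P\subseteq T$ define
\begin{align*}
h(z)&=\min_{d\in D_X}\bigl|\{j\mid\text{the run of $\D$ on $z$ from $d$ meets }E_j\}\bigr|,\\
h(P)&=\max_{z\in M(P)}h(z).
\end{align*}
These values lie in $\{0,\dots,r\}$. We have $h(uzv)\ge h(z)$ for all loops
$u,z,v$, and $h(P)\ge h(P')$ whenever $P\subseteq P'$.

\begin{lemma}\label{lem:gain}
Let $z,y$ be loops and $x=z^\kappa y$. If $z$ fixes and marks a state of $T$,
and $x$ marks no state of $T\cdot x$, then $h(x^\kappa)>h(z)$.
\end{lemma}
\begin{proof}
The hypotheses give $z^\omega\in\lang_X$ and $x^\omega\notin\lang_X$. Let
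$d\in D_X$. The run on $x^\kappa$ from $d$ contains a cycle $C$ that starts in
$D_X$ and reads a positive power of $x$. This cycle is rejecting. In the same
way, $C$ contains an accepting cycle $C'$ that starts in $D_X$ and reads a
positive power of $z$. So $C'$ meets at least $h(z)$ of the sets $E_j$, and for
some $j$ it meets $F_j$ but not $E_j$. As $C$ meets $F_j$ and is rejecting, it
meets this $E_j$ as well. \qed
\end{proof}

\begin{lemma}\label{lem:height}
If $J$ is negative, $J\preceq I$ and $J\ne I$, then $h(J)>h(I)$. Consequently,
every stack has at most $2r+2$ layers.
\end{lemma}
\begin{proof}
Choose $z_0\in M(I)$ with $h(z_0)=h(I)$, a state $q\in I\setminus J$, and
$v\in M(J)$ that fixes and marks $q$. Let $z=z_0v$, and let $y$ be $J$-minimal.
By Lemma~\ref{lem:safe}, $z^\kappa y$ maps $T$ into $\Safe(J)$. So
Lemma~\ref{lem:gain} yields $h(J)>h(z)\ge h(I)$.

The negative sets that (L2) provides for a stack satisfy
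\begin{equation}\label{eq:chain}
J_1\preceq P_1\preceq J_2\preceq P_2\preceq\dots\preceq J_\ell\preceq P_\ell .
\end{equation}
Since $P_i\ne P_{i+1}$, we have $J_i\ne J_{i+2}$ and so $h(J_i)>h(J_{i+2})$.
Hence $\lceil\ell/2\rceil\le r+1$. \qed
\end{proof}

Thus $\B$ has at most $4r+6$ colors. (If desired, a polynomial-time relabeling
reduces them to the least number that any DPA for the language
needs~\cite{CM99,CCFL24}.) For a given $X$ there are at most $(2r+3)^k$ chains
$P_1\subset\dots\subset P_\ell$. The registers lie in the disjoint sets
$\Live(P_{i-1})\setminus\Live(P_i)$, so the chain and the union of the
registers determine the stack. Therefore $\B$ has at most $2^n(4r+6)^k$ states,
which is Theorem~\ref{thm:main}(c).

\subsubsection{Lower bound}

We use a full automaton in the sense of Yan~\cite{Yan08}, who also proved a
$2^{\Omega(n\log n)}$ lower bound for translating general B\"uchi automata into
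Muller automata.

\begin{theorem}\label{thm:lower}
For $2\le k<n$ there is an LDBA with $n$ states and $|Q_d|=k$, and hence of
Rabin index at most $k$, such that every equivalent deterministic Muller
automaton has at least $(2^{n-k}-1)\lfloor\eu\cdot k!\rfloor\ge2^{n-k}k!$
states. Its alphabet depends on $n$ and $k$.
\end{theorem}
\begin{proof}
Let $Q_d=\{1,\dots,k\}$ and $q_0\notin Q_d$. Take one letter for every way of
choosing a nonempty set of successors for each state outside $Q_d$, a successor
in $Q_d$ for each state of $Q_d$, and a set of marked states in $Q_d$. Every
nonempty $X$ is reachable. Different sets $X$ have different languages
$\lang_X$: send a state in which they differ to $1$ and all other states to
$2$, and then forever fix all states and mark only $1$. So the sets $D_X$ of an
equivalent Muller automaton $\D$ are disjoint. We show $|D_X|\ge j!$ for
$X=S\cup T$, where $\emptyset\ne S\subseteq Q\setminus Q_d$, $T\subseteq Q_d$
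and $|T|=j$. The theorem then follows from
$\sum_j\binom kj j!=\lfloor\eu\cdot k!\rfloor$.

A \emph{configuration} is a pair $(\pi,d)$ of a bijection
$\pi\colon\{1,\dots,j\}\to T$ and a state $d\in D_X$. We think of token $s$ as
sitting on $\pi(s)$. A \emph{move} makes $\D$ read one of the following
letters, each of which is a loop at $X$. Unless stated otherwise, it fixes all
states, marks none and leaves $\pi$ unchanged.
\begin{itemize}
\item A \emph{shuffle} permutes $T$ and carries the tokens along.
\item $\mathit{mark}_s$ marks $\pi(s)$.
\item $\mathit{kill}_s$, for $s\ge2$, sends $\pi(s)$ to $\pi(1)$ and gives the
states of $S$ the additional successor $\pi(s)$.
\end{itemize}
The \emph{$i$-moves} are the shuffles and the moves $\mathit{mark}_s$ and
$\mathit{kill}_s$ with $s>i$. A configuration is \emph{$i$-good} if, among the
configurations reachable from it by $i$-moves, $d$ determines
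$\pi(1),\dots,\pi(i)$. Every configuration is $0$-good. A $j$-good one yields
$|D_X|\ge j!$, since shuffles reach every $\pi$.

Suppose that $c$ is $(i-1)$-good, where $1\le i\le j$, but that no $i$-good
configuration is reachable from $c$ by $(i-1)$-moves. Starting in $c$, play
infinitely many rounds of the following form. First apply $\mathit{kill}_s$ for
all $s>i$. Then enter a bottom strongly connected component of the graph of
$i$-moves. It contains configurations $(\pi,d)$ and $(\pi',d)$ that agree on
the tokens below $i$ and differ on token $i$. Thus
$\pi'(i)\notin\{\pi(1),\dots,\pi(i)\}$. By $i$-moves, go to $(\pi',d)$, then to
$(\pi,d)$ on a word $z$, and back to $(\pi',d)$ on a word $z'$. End the round
with $\mathit{mark}_i$. The resulting word is in $\lang_X$, as witnessed by the
run that follows token $i$.

Now replace $zz'$ by $zz'z$ in every round. The automaton $\D$ takes the same
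transitions in each round as before, so it still accepts. But consider a run of
$\A$ that is in $T$ when a round begins. After the initial kills it sits on one
of the tokens $1,\dots,i$, and it follows this token without being marked.
Before the last letter of the round it is therefore in
$\{\pi(1),\dots,\pi(i)\}$, whereas this letter marks only $\pi'(i)$. So the new
word is not in $\lang_X$. This contradiction shows, by induction on $i$, that a
$j$-good configuration exists. \qed
\end{proof}

Taking $k=r$ gives the lower bound $2^{\Omega(n+r\log r)}$. Moreover, the
construction of~\cite{EKRS17} has at most $2^{n-k}\lfloor\eu\cdot k!\rfloor$
states, so in terms of $n$ and $k$ it is optimal up to a factor of two. A
substantial improvement has to use a further parameter.

\begin{remark}\label{rem:michel}
Theorem~\ref{thm:main} fails without limit-determinism. Michel's
language~\cite{Mic88,Lod99} over $\{1,\dots,n,\#\}$ contains a word if the
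pairs of numbers $ij$ that occur in it infinitely often form a graph with a
cycle. It has a B\"uchi automaton with $O(n)$ states, while B\"uchi automata
for its complement need $n!$ states. So its DPAs need $2^{\Omega(n\log n)}$
states. Yet it is a positive Boolean combination of recurrence conditions, and
hence has a deterministic B\"uchi automaton and Rabin index one.
\end{remark}

\section{From LDBA to Parity in $2^{O(n+r^{1+\eps})}$}

The count in Section~\ref{sec:complexity} allows every state of $Q_d$ to enter
the chain at any level, which costs $\log r$ bits per state. We now show that
most of these chains do not exist. The first subsection bounds the choices for
one negative set between two known sets. The second reveals a whole chain in an
order for which these bounds add up to little. We keep $X$, $T$ and $h$ as
before.

\subsection{Choosing one negative set}

A loop $u$ is \emph{idempotent} if $q\cdot uu=q\cdot u$ for all $q\in T$. Every
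loop has an idempotent positive power. For each $I\subseteq T$, fix an
idempotent $I$-minimal word $e_I$ with $h(e_I)=h(I)$. To obtain one,
concatenate an $I$-minimal word with a word of $M(I)$ that maximizes $h$, and
take a power. Let $R_I=T\cdot e_I$.

Let $K\subseteq J\subseteq I$. For a $J$-minimal word $f$, let $W(f)$ be the
set of states of $R_I$ that $f$ merges with another state of $R_I$. The
\emph{cost} of $J$ between $K$ and $I$ is
\[
\gamma(K,J,I)=\min_{f\text{ $J$-minimal}}
\bigl|\{q\in W(f)\cap\Safe(J)\mid q\cdot f\notin\Safe(K)\}\bigr| .
\]

\begin{proposition}\label{prop:step}
Let $K\subseteq I\subseteq T$, $0<\theta<1$ and $\lambda\ge1$. Summing over all
negative $J$ with $K\subseteq J\preceq I$, we have
\[
\sum_J\theta^{\gamma(K,J,I)}(1-\theta)^{\rk(I)-\rk(J)}
\;\le\;\lambda^{h(K)-h(I)}\,\eu^{|I\setminus K|/\lambda}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:step}. Its idea is that the loops which
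witness the properties of $J$ can be chosen to move only few states of $R_I$. A
random subset of $R_I$ selects sets $J$ whose loops do not interfere with each
other. If too many sets were selected, their loops could be nested to produce
more alternations between acceptance and rejection than $h$ allows.

\subsection{Counting chains of negative sets}

Fix integers $\tau\ge1$ and $p\ge2$, and let $N=p^\tau$. A \emph{chain} is now
a sequence $J_0\preceq\dots\preceq J_N$ of negative sets, with repetitions
allowed. For $0<b<N$, let $p^j$ be the largest power of $p$ that divides $b$.
We call $j\in\{0,\dots,\tau-1\}$ the \emph{scale} of $b$. Let $a(b)$ be the
largest multiple of $p^{j+1}$ below $b$, and let $c(b)=b+p^j$.

We shall choose $J_b$ between $J_{a(b)}$ and $J_{c(b)}$. A priori, each scale
could contribute a cost of order $k$. The next proposition, proved in
Appendix~\ref{app:cost}, shows that all scales together cost no more than that.

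\begin{proposition}\label{prop:cost}
Every chain satisfies $\sum_{0<b<N}\gamma(J_{a(b)},J_b,J_{c(b)})\le2k$.
\end{proposition}

\begin{corollary}\label{cor:chains}
There are at most $3^k\,(\eu(\tau+1))^{2k}\,(\tau p)^{\tau pr}$ chains.
\end{corollary}
\begin{proof}
Fix $J_0\subseteq J_N$, in one of at most $3^k$ ways. Let $\theta=1/(\tau+1)$
and $\lambda=\tau p$. For $0<b<N$, writing $a=a(b)$ and $c=c(b)$, put
\[
\omega_b=\theta^{\gamma(J_a,J_b,J_c)}\,(1-\theta)^{\rk(J_c)-\rk(J_b)}\,
\lambda^{-(h(J_a)-h(J_c))}\,\eu^{-|J_c\setminus J_a|/\lambda}.
\]
Order the indices $b$ by decreasing scale, and by decreasing value within a
scale. Each of $a(b)$ and $c(b)$ is then an endpoint or precedes $b$. By
Proposition~\ref{prop:step}, for fixed $J_a$ and $J_c$ the sum of $\omega_b$
over all choices of $J_b$ is at most $1$. Summing out the indices in reverse
order, we find that the sum of $\prod_b\omega_b$ over all chains with the given
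endpoints is at most $1$.

Within one scale, the intervals $[b,c(b))$ are disjoint, and each point lies in
fewer than $p$ of the intervals $[a(b),c(b))$. Since $\rk$ and $h$ are monotone
along the chain, summing over all $b$ gives
\begin{gather*}
\sum_b\bigl(\rk(J_{c(b)})-\rk(J_b)\bigr)\le\tau k,\qquad
\sum_b\bigl(h(J_{a(b)})-h(J_{c(b)})\bigr)\le\tau pr,\\
\sum_b|J_{c(b)}\setminus J_{a(b)}|\le\tau pk .
\end{gather*}
Together with Proposition~\ref{prop:cost} and $(1-\theta)^\tau\ge1/\eu$, this
shows that every chain has
$\prod_b\omega_b\ge(\tau+1)^{-2k}\,\eu^{-2k}\,(\tau p)^{-\tau pr}$. \qed
\end{proof}

\begin{theorem}\label{thm:size}
If $\lang(\A)$ has Rabin index at most $r$, then for all integers $\tau\ge1$
and $p\ge2$ with $p^\tau\ge2r+1$, the number of states of $\B$ is at most
\[
2^n\,(2r+3)\,12^k\,(\eu(\tau+1))^{2k}\,(\tau p)^{\tau pr}.
\]
\end{theorem}
\begin{proof}
There are at most $2^n$ choices for $X$, and $2r+3$ for the height $\ell$ by
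Lemma~\ref{lem:height}. If $\ell\ge1$, the sets $J_1,\dots,J_\ell$
of~\eqref{eq:chain} become a chain when the last one is repeated, because
$\ell-1\le p^\tau$. Given these sets, \eqref{eq:chain} shows that the union of
the differences $P_i\setminus J_i$ determines all $P_i$. The union of the
registers then determines the stack. The two unions contribute a factor $4^k$,
and Corollary~\ref{cor:chains} gives the rest. \qed
\end{proof}

The choice $\tau=\lceil2/\eps\rceil$ and $p=\lceil(2r+1)^{1/\tau}\rceil$ gives
$2^{O(n+r^{1+\eps/2}\log r)}$ states, and hence Theorem~\ref{thm:main}(a). The
choice $p=2$ and $\tau=\lceil\log_2(2r+1)\rceil$ gives
Theorem~\ref{thm:main}(b). This completes the proof of Theorem~\ref{thm:main}.

\begin{corollary}
Fix $\eps>0$. A two-player game on a finite arena, whose objective is given by
an $n$-state LDBA of Rabin index $r$, can be solved in time
$2^{O(n+r^{1+\eps})}$ times a polynomial in the sizes of the arena and the
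alphabet.
\end{corollary}
\begin{proof}
The product of the arena with $\B$ is a parity game with $O(n)$ colors. Parity
games with $m$ vertices and $d$ colors can be solved in time
$m^{O(1)}2^{O(d)}$~\cite{CJKLS17}. \qed
\end{proof}

\section{Conclusion}

An LDBA of Rabin index at most $n^{1-\eps}$ can be determinized with $2^{O(n)}$
states, by a single construction that is correct for all LDBAs. For
intermediate indices, a factor $O(\log\log r)$ remains between the exponents of
our upper and lower bounds, and we do not know whether $2^{O(n)}\,r!$ states
always suffice. We have not improved the doubly exponential bound for LTL, and
we have not implemented the construction. An implementation would have to avoid
computing the sets $\Live(P)$ by exhaustive search.

\appendix

\section{Proof of Theorem~\ref{thm:correct}}\label{app:correct}

Fix $w=\sigma_0\sigma_1\cdots$. Let $w[t,t')=\sigma_t\cdots\sigma_{t'-1}$,
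$X_t=\{q_0\}\cdot w[0,t)$ and $T_t=X_t\cap Q_d$. Notions that concern time $t$
are evaluated at $X_t$. A \emph{track} is a sequence $(\rho_t)_{t\ge t_0}$ with
$\rho_{t_0}\in T_{t_0}$ and $\rho_{t+1}=\rho_t\cdot\sigma_t$. Clearly
$w\in\lang(\A)$ if and only if some track is accepting. Tracks that meet stay
together, and we identify them, so there are at most $k$ different tracks. For
a set $V$ of tracks and large $t$, let $V_t$ be the set of their states at time
$t$. We call $V$ \emph{silent} if it contains no accepting track.

\begin{lemma}\label{lem:stable}
Let $V$ be silent and let $\rho$ be a track.
\begin{enumerate}
\item[(i)] For all large $t$ there are infinitely many $t'$ with
$w[t,t')\in M(V_t)$.
\item[(ii)] The truth value of $\rho_t\in\Live(V_t)$ is eventually constant. It
is eventually true if $\rho$ is accepting.
\item[(iii)] The truth value of ``$V_t$ is negative'' is eventually constant.
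\end{enumerate}
\end{lemma}
\begin{proof}
Consider the tuple formed by $X_t$, $\rho_t$ and the state of each track of
$V$. From some time $t_1$ on, the tracks of $V$ take no accepting transitions,
and every value of the tuple recurs infinitely often. This gives (i) and the
second part of (ii).

Let $t_1\le t<t'$, and choose $t''>t'$ with the same tuple as $t$. Put
$u=w[t,t')$ and $u'=w[t',t'')$. Then $v\in M(V_t)$ implies
$u'vu\in M(V_{t'})$, and $v'\in M(V_{t'})$ implies $uv'u'\in M(V_t)$. If $v$
fixes and marks $\rho_t$, then $u'vu$ fixes and marks $\rho_{t'}$. So the
property in (ii) persists once it holds. Further,
$\Safe(V_t)\cdot u\subseteq\Safe(V_{t'})$, because $uv'u'$ marks $q$ whenever
$v'$ marks $q\cdot u$. If $V_t$ is negative and $e$ is $V_t$-minimal, then by
Lemma~\ref{lem:safe} the word $u'eu$ maps $T_{t'}$ into $\Safe(V_{t'})$. So the
property in (iii) persists too. \qed
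\end{proof}

\noindent{\bf Theorem~\ref{thm:correct}.} $\lang(\B)=\lang(\A)$.

\begin{proof}
In the run of $\B$ on $w$, let $i$ be the least level that is active infinitely
often. Eventually all lower levels survive, so $P_{i-1}$ equals $V_t$ for a
silent set $V$. The least color seen infinitely often is $2i-1$ or $2i$.

Let $O(t)$ be the register of level $i$ at time $t$, taken to be empty if this
level is absent. Put $O'(t+1)=(O(t)\cdot\sigma_t)\cap\Live(V_{t+1})$. For large
$t$, we have $O(t)=\Live(V_t)$ after a restart at level $i$, and $O(t)=O'(t)$
after any other transition.

\smallskip\noindent
\emph{Case 1: level $i$ restarts finitely often.} Then $\B$ accepts. The size
of $O(t)$ eventually never grows, so it stabilizes, and from then on
$O(t)=V'_t$ for a fixed set $V'$ of tracks. Suppose that $V'$ is silent. All
sets in conditions (L1) and (L2) for level $i$ are subsets of $V_t\cup V'_t$.
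Apply Lemma~\ref{lem:stable}(ii) and (iii) to all subsets of $V\cup V'$ and all
tracks of $V'$. It follows that, from some time on, a layer at level $i$ is
always moved to a layer, and no state of $P_i$ is marked. So level $i$
eventually always survives, contrary to the choice of $i$. Hence $V'$ contains
an accepting track, and $w\in\lang(\A)$.

\smallskip
In the remaining cases level $i$ restarts infinitely often. Let $V'$ be the set
of tracks $\rho$ with $\rho_t\in\Live(V_t)$ for all large $t$. A sufficiently
late restart puts these tracks into the register, and they never leave it. Thus
$V'_t\subseteq O'(t)$ for all large $t$. By Lemma~\ref{lem:stable}(iii), two
cases remain.

\smallskip\noindent
\emph{Case 2: $V_t$ is negative for all large $t$.} Then $\B$ rejects. Every
nonempty subset of $\Live(V_t)$ is viable over $V_t$, with $J=V_t$. So a late
restart requires $O'(t)=\emptyset$, and therefore $V'=\emptyset$. By
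Lemma~\ref{lem:stable}(ii) there is no accepting track, and $w\notin\lang(\A)$.

\smallskip\noindent
\emph{Case 3: $V_t$ is positive for all large $t$.} Then $\B$ accepts. Suppose
that $w\notin\lang(\A)$, so that $V\cup V'$ is silent. Fix a large $t$ and let
$J=V_t\cup V'_t$. By Lemma~\ref{lem:stable}(ii), every track that starts in
$T_t$ either joins a track of $V'$, or lies outside $\Live(V_{t'})$ at all
large times $t'$. By Lemma~\ref{lem:stable}(i) we can choose such a large $t'$
with $u=w[t,t')\in M(J)$. Then $X_{t'}=X_t$, $V_{t'}=V_t$ and $V'_{t'}=V'_t$,
so
\[
T_t\cdot u\subseteq J\cup\bigl(T_t\setminus\Live(V_t)\bigr).
\]
The right-hand side is disjoint from $\Live(J)$, so $J$ is negative. Since
$V_t$ is positive, $V'_t$ is nonempty. As
$V_t\subseteq J\subseteq V_t\cup O'(t)$, the set $O'(t)$ is viable over $V_t$.
This holds for all large $t$, which contradicts the infinitely many restarts.
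Hence $w\in\lang(\A)$. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}

Fix $K\subseteq I$ and write $R=R_I$. A \emph{candidate} is a negative set $J$
with $K\subseteq J\preceq I$. Let $G_J$ be the set of idempotent words of
$M(J)$ that map $T$ into $R$. It contains $e_I$, and it contains a positive
power of $ve_I$ for every $v\in M(J)$. In particular, for every
$q\in I\setminus J$ some word of $G_J$ fixes and marks $q$. We first show that
the words of $G_J$ move few states of $R$.

\begin{lemma}\label{lem:footprint}
For every candidate $J$ there are disjoint sets $B_J,C_J\subseteq R$ and a word
$y_J\in G_J$ such that:
\begin{enumerate}
\item[(i)] every $g\in G_J$ fixes all states of $R\setminus(B_J\cup C_J)$, maps
$C_J$ into $C_J$, and marks no state of $R\setminus B_J$;
\item[(ii)] $y_J$ maps $B_J$ into $C_J$;
\item[(iii)] $|B_J|\le\rk(I)-\rk(J)$ and
$|C_J\setminus\Safe(K)|\le\gamma(K,J,I)$.
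\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ attain the minimum in $\gamma(K,J,I)$, and let $y=y_J\in G_J$ be a
power of $fe_I$. Words of $M(J)$ are injective on $T\cdot f$ and preserve
$\Safe(K)$. So $y$ merges the same states as $f$, and it attains the minimum as
well. Put $W=W(y)$, $U=R\setminus W$ and $R'=T\cdot y\subseteq R$. Since $y$
merges $q$ with $q\cdot y$, we have $U\subseteq R'$ and $W\cdot y\subseteq W$.

We claim that every $g\in G_J$ fixes $U$ pointwise. Let
$Y=\{q\in R'\mid q\cdot g\ne q\}$. For $q\in Y$, the idempotent $g$ merges $q$
with $q\cdot g$. As $g$ is injective on $R'$, we get
$q\cdot g\in R\setminus R'\subseteq W$, and so $q\cdot gy\in W$. Now $gy$
permutes $R'$ and fixes $R'\setminus Y$ pointwise. Hence
$Y=Y\cdot gy\subseteq W$, which proves the claim.

Let $Z\subseteq R$ be the union of the sets $R'\cdot u$, where $u$ ranges over
all products of words of $G_J$, including the empty one. By
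Lemma~\ref{lem:safe}, $Z\subseteq\Safe(J)$. Define
\[
B_J=R\setminus Z,\qquad C_J=Z\setminus U .
\]
Every product $u$ is injective on $R'$ and fixes $U$ pointwise. So $C_J$ is the
union of the sets $(R'\setminus U)\cdot u$, and (i) follows. For (ii), note
that $B_J\subseteq W$ and $W\cdot y\subseteq R'\cap W\subseteq C_J$.

Finally, $|B_J|\le|R|-|R'|=\rk(I)-\rk(J)$. Let $q\in C_J\setminus\Safe(K)$.
Then $q\in W\cap\Safe(J)$, and $q\in T\cdot yu$ for some product $u$. The
$J$-minimal word $yu$ permutes $T\cdot yu$, so some word of $M(J)$ leads from
$q\cdot y$ back to $q$. Therefore $q\cdot y\notin\Safe(K)$, and $q$ is among
the states counted by $\gamma(K,J,I)$. \qed
\end{proof}

A set $\Theta\subseteq R$ \emph{selects} a candidate $J$ if
$C_J\setminus\Safe(K)\subseteq\Theta$ and $B_J\cap\Theta=\emptyset$. A family
of sets \emph{shatters} a set $S$ if every subset of $S$ is the intersection of
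$S$ with a member of the family.

\begin{lemma}\label{lem:vc}
If the candidates selected by $\Theta$ shatter
$\{q_1,\dots,q_m\}\subseteq I\setminus K$, a set of $m$ states, then
$m\le h(K)-h(I)$.
\end{lemma}
\begin{proof}
Choose selected candidates $J_1,\dots,J_m$ such that $q_i\notin J_i$ and
$q_i\in J_j$ for $j\ne i$. Put
\[
H=R\cap\bigl(\Theta\cup\Safe(K)\bigr),\qquad
Z_i=H\cup\bigl(R\setminus(B_{J_1}\cup\dots\cup B_{J_i})\bigr).
\]
Note that $C_{J_j}\subseteq H$ for all $j$. Let $j\le i$, $g\in G_{J_j}$ and
$q\in Z_i$. If $q\in\Safe(K)$, then $g$ does not mark $q$ and maps it into $H$.
Otherwise $q\notin B_{J_j}$, so by Lemma~\ref{lem:footprint}(i) the word $g$
does not mark $q$, and either fixes it or maps it into $H$. Thus $g$ preserves
both $H$ and $Z_i$, and marks no state of $Z_i$.

The word $y_i=y_{J_1}\cdots y_{J_i}$ maps $R$ into $Z_i$. Indeed, each factor
$y_{J_j}$ either sends the current state into $H$, where it remains, or fixes
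it and finds it outside $B_{J_j}$.

We construct words $z_0,\dots,z_m$ such that $z_i$ is a product of words from
$\{e_I\}\cup G_{J_1}\cup\dots\cup G_{J_i}$ and $h(z_i)\ge h(I)+i$. Let
$z_0=e_I$. Given $z_{i-1}$, choose $v\in G_{J_i}$ that fixes and marks $q_i$,
and put $z=z_{i-1}v$. Every factor of $z_{i-1}$ fixes $q_i$, so $z$ fixes and
marks $q_i$. The word $x=z^\kappa y_i$ maps $T$ into $Z_i$ and marks no state
of $Z_i$, since $e_I\in G_{J_i}$. By Lemma~\ref{lem:gain}, $z_i=x^\kappa$
satisfies $h(z_i)>h(z)\ge h(z_{i-1})$.

As $z_m\in M(K)$, we conclude that $h(K)\ge h(I)+m$. \qed
\end{proof}

\noindent{\bf Proposition~\ref{prop:step}.} For $0<\theta<1$ and
$\lambda\ge1$, summing over all candidates,
\[
\sum_J\theta^{\gamma(K,J,I)}(1-\theta)^{\rk(I)-\rk(J)}
\le\lambda^{h(K)-h(I)}\,\eu^{|I\setminus K|/\lambda}.
\]

\begin{proof}
Let $\Delta=h(K)-h(I)$ and $s=|I\setminus K|$. The Sauer--Shelah
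lemma~\cite{Sau72,She72} states that a family of subsets of an $s$-element set
that shatters no set with more than $\Delta$ elements has at most
$\sum_{j\le\Delta}\binom sj$ members. Candidates differ only within
$I\setminus K$. So by Lemma~\ref{lem:vc}, every $\Theta$ selects at most
\[
\sum_{j\le\Delta}\binom sj\le\lambda^\Delta(1+1/\lambda)^s
\le\lambda^\Delta\eu^{s/\lambda}
\]
candidates. Now put each state of $R$ into $\Theta$ independently with
probability $\theta$. By Lemma~\ref{lem:footprint}(iii), $J$ is selected with
probability at least $\theta^{\gamma(K,J,I)}(1-\theta)^{\rk(I)-\rk(J)}$. Taking
the expected number of selected candidates proves the claim. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

\noindent{\bf Proposition~\ref{prop:cost}.} Every chain satisfies
$\sum_{0<b<N}\gamma(J_{a(b)},J_b,J_{c(b)})\le2k$.

\begin{proof}
Write $e_i=e_{J_i}$, $R_i=R_{J_i}$ and $S_i=\Safe(J_i)$. Then
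$S_0\subseteq\dots\subseteq S_N$, and $R_i\subseteq S_i$ by
Lemma~\ref{lem:safe}. For $b<i$, the word $f_{i,b}=e_{i-1}\cdots e_b$ is
$J_b$-minimal, and it maps $R_i$ onto $R_b$.

Form a forest whose vertices on level $i$ are the pairs $(q,i)$ with
$q\in R_i$, and in which $(q,i)$ has the parent $(q\cdot e_{i-1},i-1)$ for
$i\ge1$. Every vertex on a level $i<N$ has a child. Its \emph{excess} is its
number of children minus one. The total excess is $|R_N|-|R_0|\le k$. Say that
$(q,i)$ is \emph{charged to $b$} if
\[
b\le i<c(b)\quad\text{and}\quad q\in S_b\setminus S_{a(b)} .
\]

No vertex is charged twice. Suppose that $(q,i)$ is charged to $b$ and $b'$,
with $b<b'$, and let $j$ be the scale of $b$. Then $b<b'\le i<b+p^j$. So the
scale of $b'$ is less than $j$, which implies $a(b')\ge b$. Hence
$q\in S_b\subseteq S_{a(b')}$, a contradiction.

It remains to fix $b$, with $a=a(b)$ and $c=c(b)$, and to show that
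$\gamma(J_a,J_b,J_c)$ is at most twice the excess charged to $b$. We use
$f=f_{c,b}$ in the definition of $\gamma$. Consider a vertex $(x,b)$ with
$x\notin S_a$ that has at least two descendants on level $c$, and let $m$ be
the number of these descendants whose state is in $S_b$. The sum of $m$ over
all such vertices is the number of states counted for $f$. So it suffices to
find an excess of at least $m/2$, charged to $b$, in the subtree of $(x,b)$.

The words $e_i$ with $i\ge b$ preserve $S_a$ and $S_b$. Hence no vertex of this
subtree has its state in $S_a$, and within the subtree membership in $S_b$
passes from a child to its parent.
\begin{itemize}
\item Let $m\ge2$. All ancestors of the $m$ descendants on the levels
$b,\dots,c-1$ are charged to $b$. Their total excess is at least $m-1\ge m/2$.
\item Let $m=1$. Take the vertex $(q,i)$ of least level in the subtree that has
at least two children. Then $i<c$, and $(q,i)$ is the only vertex of the
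subtree on level $i$. We show that $q\in S_b$, so that $(q,i)$ is charged to
$b$. If $i=b$, this follows from $R_b\subseteq S_b$. If $i>b$, the set
$R_b\cdot e_i\subseteq R_i\cap S_b$ is mapped onto $R_b$ by $f_{i,b}$, because
$e_be_if_{i,b}$ is $J_b$-minimal. This set therefore contains $q$, the only
preimage of $x$ in $R_i$.
\end{itemize}
For $m=0$ there is nothing to show. Summing over $b$ gives the bound $2k$. \qed
\end{proof}

\end{document}
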